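# Robust Recovery of Planted Graphs: A Dichotomy at the Planted Clique Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louis, Paul and Raghavendra (COLT 2025) recover an arbitrary $r$-colorable graph on $k=\Omega(r\sqrt n)$ vertices from a random graph, even when an adversary controls all edges leaving it. They ask which other planted structures can be recovered. We answer this question at the planted clique exponent $k=n^{1/2+o(1)}$ in $G(n,1/2)$.

Call a $k$-vertex graph *$\eta$-biased* if each of its linear-size induced subgraphs contains a set $R$ of $O(1)$ vertices for which the numbers of vertices with evenly and oddly many neighbors in $R$ differ by more than $\eta k$. We prove the following.

- A polynomial-time algorithm, which is not told the planted graph, locates every $\eta$-biased graph once $k\ge C\eta^{-2}\sqrt{n\log n}$. Against the adversary it returns $O(k)$ vertices that contain most of the planted set. Without the adversary it returns only planted vertices.
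- Every graph whose parity biases are polynomially small stays hidden from sparse low-degree polynomials at sizes polynomially above $\sqrt n$, even if the graph is known and there is no adversary.
- The factor $\eta^{-2}$ is optimal for these polynomials, on instances where $\eta^{-1}$ suffices without the adversary.

The algorithm covers all graphs of VC dimension at most $0.49\log_2k$ and all graphs of rank $O(\log k)$ over a fixed finite field, including graphs with no large eigenvalue. For every proper hereditary class, an SDP achieves almost exact recovery at $k=O(\sqrt n)$.

**Keywords:** Planted Graphs, Semirandom Models, Strong Adversary, Robust Recovery, Low-Degree Polynomials, Quasirandomness

## 1. Introduction

In the *planted clique* problem of Jerrum (1992) and Kučera (1995), $k$ vertices of $G(n,1/2)$ are turned into a clique, and the task is to find them. Exhaustive search succeeds when $k$ is slightly above $2\log_2 n$. Polynomial-time algorithms are known only for $k=\Omega(\sqrt n)$ (Alon et al. (1998); Feige and Krauthgamer (2000)), and Sum-of-Squares lower bounds support the exponent $1/2$ (Barak et al. (2019)).

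The planted graph $H$ need not be a clique. Kumar et al. (2022) recover regular bipartite graphs, and Kothari et al. (2023) recover random $r$-colorable graphs. Louis et al. (2025) recover most of an arbitrary $r$-colorable graph when $k=\Omega(r\sqrt n)$, and they tolerate a *strong adversary* that chooses every edge between the planted set and the rest. Their work is motivated by a general question: *for which graphs $H$ is efficient recovery possible?*

Two extremes are understood. Every $H$ is hidden from low-degree polynomials when $k\le n^{1/2-\varepsilon}$ (Huleihel (2022); Abram et al. (2023)). A random $H$ stays hidden up to $k=n^{1-\varepsilon}$ (Bogdanov et al. (2024)). So recovery near $\sqrt n$ requires some structure in $H$, and the problem is to identify it.

The recoverable graphs above all contain large cliques or independent sets, and therefore have large eigenvalues. But the spectrum does not decide the matter. The Paley graph and the symplectic graph on $\mathbb F_2^m$ both have signed adjacency matrices of norm $(1+o(1))\sqrt k$, the smallest possible. We show that the Paley graph is hidden at $k=n^{0.54}$, while the symplectic graph can be located at $k=O(\sqrt{n\log n})$ against the strong adversary.

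The property that separates them is *parity*. In the symplectic graph there are many sets of four vertices in which every other vertex has an even number of neighbors. We prove that approximate relations of this kind suffice for recovery, even when $H$ is unknown and the adversary is present. We also prove that they are necessary for low-degree detection near $\sqrt n$, even when $H$ is known and the adversary is absent.

### 1.1. Models and Notation

**Definition 1 (Random Planted Model)** *Given $n$, $p$ and a graph $H$ on $k$ vertices, construct $G$ on an $n$-element set $V$ as follows.*

1. *Choose $S\subseteq V$ of size $k$ and place an induced copy of $H$ on it.*
2. *Join each pair not contained in $S$ independently with probability $p$.*

**Definition 2 (Semirandom Model)** *Given $n$, $k$ and $p$, construct $G$ as follows.*

1. *Sample $G^*\sim G(n,p)$ on $V$.*
2. *A strong adversary sees $G^*$, chooses $S\subseteq V$ of size $k$, and resets all pairs with an endpoint in $S$. The planted graph is $H=G_S$.*

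*Where explicitly stated, a monotone adversary may then add edges inside $V\setminus S$.*

In Louis et al. (2025), $H$ is $r$-colorable, $S$ is chosen in advance, and both adversaries are present.

**Notation.** We take $p=1/2$ except in Theorem 10. We write $G_W$ for the subgraph induced on $W$, and $\|\cdot\|$ for the Euclidean and spectral norms. With high probability (w.h.p.) means with probability $1-o(1)$.

The signed adjacency matrix $A$ equals $+1$ on edges, $-1$ on non-edges and $0$ on the diagonal. For vertex sets $R$ and $U$, let

$$a_R(i)=\prod_{u\in R}A_{ui},\qquad b_U(R)=\sum_{i\in U}a_R(i).$$

Up to sign, $b_U(R)$ counts the vertices of $U\setminus R$ with an even number of neighbors in $R$, minus those with an odd number. For disjoint $R,R'$ we have $a_Ra_{R'}=a_{R\cup R'}$.

**Definition 3 (Parity Bias)** *Let $\Delta_t(H)$ be the maximum of $|b_{V(H)}(R)|$ over $R\subseteq V(H)$ with $1\le |R|\le t$ (and $0$ if $H$ has no vertices). A graph $H$ on $k$ vertices is $(t,\eta,\delta)$-biased if $\Delta_t(H_W)>\eta k$ whenever $|W|\ge\delta k$.*

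To see why all large $W$ are considered, let $H$ consist of two random halves that are completely joined. Then $\Delta_1(H)\approx k/2$. But if the adversary joins the first half to all of $V\setminus S$, the second half looks exactly like the rest of the graph.

### 1.2. Our Results

**Benchmarks.** Cliques are as biased as possible, so we do not expect to go below $k=\sqrt n$. An $r$-colorable graph is $(2,\delta/2r,\delta)$-biased once $\delta k\ge 8r^2$ (Appendix C). At the other extreme, a random graph has $\Delta_t=O(\sqrt{tk\log k})$.

**Recovering Biased Graphs.** Our main algorithm takes only $G$, $k$ and $t$ as input.

**Theorem 4 (Informal Version of Theorem 13)** *Let $G$ be generated by Definition 2, where $H$ is $(t,\eta,\delta)$-biased and $k\ge C\eta^{-2}\sqrt{tn\ln n}$. A randomized algorithm running in time $n^{O(t)}$ outputs a set $T$ such that, w.h.p.,*

- *$|T\cap S|\ge(1-\delta-o(1))k$, and*
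- *$|T|\le 40tk$.*

*If $G$ is generated by Definition 1, then moreover $T\subseteq S$.*

**Corollary 5** *Fix $\delta,\varepsilon>0$. Each of the following graphs is $(t,\eta,\delta)$-biased for large $k$, with constant $t$ and $\eta$. Hence Theorem 4 applies in polynomial time at $k=O(\sqrt{n\log n})$.*

1. *Any graph whose neighborhoods have VC dimension at most $(1/2-\varepsilon)\log_2k$.*
2. *Any graph whose $0/1$ adjacency matrix has rank $O(\log k)$ over a fixed finite field.*
3. *Any graph on $\mathbb F_2^m$ in which the neighbors of each vertex $i$ are the $u\ne i$ with $P_i(u)=1$, for polynomials $P_i$ of bounded degree.*

For comparison with the first item, every graph has VC dimension at most $\log_2 k$.

**Unbiased Graphs Are Hidden.** Our lower bounds are in the low-degree framework (Hopkins (2018); Schramm and Wein (2022)). Identify a set $\alpha$ of vertex pairs with the graph it spans. Write $V(\alpha)$ for its vertex set, and let $\chi_\alpha=\prod_{e\in\alpha}A_e$. Call $\alpha$ *$d$-sparse* if $|\gamma|\le d|V(\gamma)|$ for all $\gamma\subseteq\alpha$.

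**Definition 6 (Hidden Instances)** *A $(d,D)$-polynomial is a linear combination of the $\chi_\alpha$ with $\alpha$ $d$-sparse and $|\alpha|\le D$. Let $\mathbb Q=G(n,1/2)$. A sequence of distributions $\mathbb P$ on pairs $(G,S)$ is $(d,D)$-hidden if*

$$\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb Q}f+o(\sigma),\qquad \mathbb E_{\mathbb P}[f\mid i\in S]=\mathbb E_{\mathbb Q}f+o(\sigma),\qquad \operatorname{Var}_{\mathbb P}f=(1+o(1))\sigma^2$$

*uniformly over $(d,D)$-polynomials $f$ and vertices $i$, where $\sigma^2=\operatorname{Var}_{\mathbb Q}f$.*

Thus no such polynomial weakly separates $\mathbb P$ from $\mathbb Q$, or correlates noticeably with membership in $S$. Its coefficients may depend on $\mathbb P$.

Throughout, $d$ and $D$ are positive integers with $(4D)^d=n^{o(1)}$. This allows all polynomials of degree $o((\log n/\log\log n)^2)$, by taking $d=\lceil\sqrt D\rceil$. For constant $d$ it allows signed counts of all graphs of treewidth at most $d$ with $n^{o(1)}$ edges. These include the cycle and tree counts behind spectral and message-passing methods, and the counts used by Kunisky and Mao (2026).

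**Theorem 7** *Fix $\varepsilon>0$. Let $H$ have $k$ vertices and $\Delta_{48d}(H)\le\eta k$, where $k^{-1/2}\le\eta\le1$. If $k\le\eta^{-1/6}n^{1/2-\varepsilon}$, then a uniformly placed copy of $H$ in Definition 1 is $(d,D)$-hidden.*

The Paley graph has $\Delta_t\le(t-1)\sqrt k$ by Weil's bound (Lidl and Niederreiter (1997), Theorem 5.41). It is therefore hidden up to $k=n^{6/11-\varepsilon}$.

**The Dichotomy.** For an infinite family $\mathcal C$ of graphs, let $\mathcal C_\delta$ consist of the induced subgraphs of its members on at least a $\delta$ fraction of their vertices. Call $\mathcal C$ *biased* if, for all $\delta,\varepsilon>0$, there is a $t$ such that all sufficiently large $H\in\mathcal C_\delta$ satisfy $\Delta_t(H)>|V(H)|^{1-\varepsilon}$.

**Theorem 8 (Dichotomy)** *Let $\mathcal C$ be any infinite family of graphs.*

1. *Suppose $\mathcal C$ is biased, and fix $\delta,\varepsilon>0$. There is a polynomial-time algorithm that, for every $H\in\mathcal C_\delta$ with $k\ge n^{1/2+\varepsilon}$ in Definition 2, w.h.p. outputs $O(k)$ vertices containing at least $(1-\delta)k$ vertices of $S$. In Definition 1 its output lies in $S$.*
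2. *Suppose $\mathcal C$ is not biased. Then there are $\delta,\varepsilon>0$ and an infinite sequence of graphs in $\mathcal C_\delta$ that are $(d,D)$-hidden when placed uniformly in Definition 1 with $k\le n^{1/2+\varepsilon}$. This holds for every constant $d$ and every $D=n^{o(1)}$.*

**The Cost of the Adversary.** In the sense of Theorem 8, the strong adversary costs nothing at exponent $1/2$. At larger sizes it can cost a polynomial factor, and the dependence on $\eta$ in Theorem 4 is optimal.

**Theorem 9** *Fix $\delta,\varepsilon\in(0,1)$, and let $n$ be a multiple of $\lceil2/\delta\rceil$. Suppose that $\eta$ is below a constant depending on $\delta$, that $\eta^2k\to\infty$, and that $k\le n^{-\varepsilon}\min\{\eta^{-2}\sqrt n,\ n\}$. There is a distribution over instances of Definition 2 with the following properties.*

- *W.h.p., $|S|=(1+o(1))k$ and $H$ is $(2,\eta,\delta)$-biased.*
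- *The distribution is $(d,D)$-hidden.*
- *If $k\ge C_\delta\,\eta^{-1}\sqrt{n\ln n}$ and the same $H$ is planted by Definition 1, then $S$ can be recovered exactly in polynomial time, w.h.p.*

For $\eta=n^{-1/4}$, these graphs are easy at $k=\widetilde O(n^{3/4})$ without the adversary, and hidden up to $k=n^{1-\varepsilon}$ with it.

**Hereditary Classes.** If $H$ excludes a fixed induced subgraph, we obtain the full guarantee of Louis et al. (2025).

**Theorem 10** *Fix $p,\delta\in(0,1)$ and a graph $F$. There is a constant $C$ with the following property. If $k\ge C\sqrt n$ and $H$ has no induced copy of $F$, then in Definition 2 a polynomial-time algorithm w.h.p. outputs $T$ with $|T\cap S|\ge(1-\delta)k$ and $|T|\le(1+\delta)k$. If $F$ is a clique, the monotone adversary is also tolerated.*

This settles every infinite hereditary class. The class of all graphs is clearly unrecoverable. If a class contains all cliques, the two adversaries together can make $G$ complete. By Ramsey's theorem the class contains all cliques or all independent sets, so improving on $\sqrt n$ would improve on planted clique.

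| | Louis et al. (2025) | Theorem 10 | Theorem 4 |
|---|---|---|---|
| Planted graph | $r$-colorable | any proper hereditary class | any biased graph |
| Size $k$ | $\Omega_\delta(r\sqrt{n/p})$ | $\Omega_{F,p,\delta}(\sqrt n)$ | $\Omega(\eta^{-2}\sqrt{tn\log n})$ |
| Output size | $(1+\delta)k$ | $(1+\delta)k$ | $40tk$ |
| Adversaries | strong and monotone | strong; monotone if a clique is excluded | strong |

**Remark 11 (Limitations)** *The lower bounds concern a restricted class of algorithms. The exponents $2$ and $1/6$ in Theorems 4 and 7 differ, so we characterize when the threshold exponent is $1/2$ but do not compute it for every graph. We do not know whether the output size in Theorem 4 can be reduced to $(1+\delta)k$ against the adversary.*

## 2. Overview and Discussion

Section 2.1 explains the proofs, and Sections 2.2 and 2.3 place them in the literature.

### 2.1. Proof Overview

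In $G(n,1/2)$, every small set $R$ has $|b_V(R)|=\widetilde O(\sqrt n)$. It is natural to output the sets that violate this bound, but the adversary has two responses. It can *cancel* the bias of a set inside $S$, since it controls $n-k$ terms of the sum. It can also *create* bias on sets outside $S$, for example by joining $S$ to every other vertex.

**Cancellation.** Many disjoint biases cannot be cancelled at once. If the vectors $a_{R_1},\dots,a_{R_q}$ all correlate with $\mathbf 1_S$, then they correlate with each other, and additional coordinates can only increase the norm of their sum. So some union $R_j\cup R_{j'}$ remains biased. This step is the source of the factor $\eta^{-2}$.

**Lemma 12** *Let $0<\tau\le\eta^2k/8$, and let $W_0\subseteq U\subseteq V$ with $|W_0|\le k$. Suppose that $|b_U(R)|\le\tau$ for every nonempty $R\subseteq W_0$ of size at most $2t$. If $R_1,\dots,R_q\subseteq W_0$ are disjoint nonempty sets of size at most $t$ with $|b_{W_0}(R_j)|>\eta k/2$, then $q\le n/\tau$.*

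**Proof** Let $z=\sum_j \operatorname{sign}(b_{W_0}(R_j))\,a_{R_j}$. By Cauchy–Schwarz,

$$2q^2k\tau\le\Big(\frac{q\eta k}2\Big)^2\le\Big(\sum_{i\in W_0}z(i)\Big)^2\le k\sum_{i\in U}z(i)^2\le k\,(qn+q^2\tau).$$

In the last step, each diagonal term is at most $n$, and each cross term equals $\pm b_U(R_j\cup R_{j'})$. Rearranging gives $q\tau\le n$. ∎

**Created Bias.** It remains to delete $O(tk)$ vertices so that all small sets become balanced. If there are fewer than $2k$ disjoint violating sets, we discard them. Otherwise at least $k$ of them avoid $S$, and most of their bias must come from coordinates in $S$.

The matrix with rows $a_R$ then has large norm, while its submatrix on the rows and columns avoiding $S$ has small norm. Hence one of its top singular vectors puts constant mass on rows or columns that meet $S$. Sampling from these vectors deletes a planted vertex with constant probability, so $O(k)$ rounds suffice.

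**Lower Bounds.** A Fourier coefficient of the planted distribution is a scaled signed subgraph density of $H$. A sparse pattern on $v$ vertices has either a large independent set or a large matching among its low-degree vertices. Summing over the independent set produces parity sums directly. For the matching, one application of Cauchy–Schwarz produces them. In either case we gain a factor $\eta^{v/6}$.

For Theorem 9, we split $S$ into small cells whose vertices have correlated neighborhoods. The adversary gives them a slight opposite correlation outside $S$. This removes the first-order signal $\eta k$ and leaves the second-order signal $\eta^2k$ of Lemma 12.

### 2.2. Comparison to closely related works

**SDP Relaxations.** The SDP of Louis et al. (2025) searches for the color classes, and its value on the random part is bounded by the Lovász theta function. Kothari et al. (2026) extend the result to colorable hypergraphs. Our algorithms search for the random part, which is why they need no description of $H$. Theorem 10 constrains the spectral norm of that part, as Ding et al. (2023) do for block models, and then applies a theorem of Rödl (1986). For $r$-colorable graphs Theorem 4 needs $k=\widetilde\Omega(r^2\sqrt n)$, while our SDP matches the bound $r\sqrt{n/p}$.

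**Filtering.** Definition 2 is the node-corruption model in which Acharya et al. (2022) estimate $p$. Following Diakonikolas et al. (2016), they delete vertices sampled from a top eigenvector of the centered adjacency matrix. Lemma 16 is a rectangular version of their argument. We apply it to a matrix of row products that is chosen anew in each round, since the adjacency matrix itself may have no outlying eigenvalue.

**Products of Rows.** Buhai et al. (2023) use near-orthogonality of row products to certify that random graphs have no large unbalanced bicliques. Błasiok et al. (2024) use restricted isometry of such products. Both works concern planted cliques, and Lemmas 12 and 14 build on their ideas.

**Quasirandomness.** For $t=2$, small $\Delta_t$ is a uniform version of a codegree condition of Chung et al. (1989). For general $t$ it is the small-bias condition of Naor and Naor (1993). Bangachev and Bresler (2025) compare signed subgraph densities in several classes of block models, using among other tools the Cauchy–Schwarz step of Chung et al. Lemma 19 performs such a step along a whole matching, so that the gain is exponential in the size of the pattern.

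### 2.3. Other related works

**Planting by Adding Edges.** A parallel literature adds the edges of a known graph to $G(n,p)$ and imposes no non-edges. In that model, star counts are optimal constant-degree tests (Yu et al. (2024)). Huleihel (2026) gives a recovery SDP under rank and coherence conditions, together with low-degree lower bounds, and Elimelech and Huleihel (2025) study detection against a monotone adversary. There the signal is an excess of edges. An induced copy need not create any excess.

**The Feige–Kilian Model.** Feige and Kilian (2001) keep the edges leaving $S$ random, up to monotone changes, and let the adversary choose the graph on $V\setminus S$. This is the setting of Buhai et al. (2023). It is incomparable with Definition 2.

## References

D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, and V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. *TCC*, 2023.

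J. Acharya, A. Jain, G. Kamath, A. T. Suresh, and H. Zhang. Robust estimation for random graphs. *COLT*, 2022.

N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures Algorithms*, 13, 1998.

K. Bangachev and G. Bresler. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202, 2025.

B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 48, 2019.

J. Błasiok, R. Buhai, P. Kothari, and D. Steurer. Semirandom planted clique and the restricted isometry property. *FOCS*, 2024.

A. Bogdanov, C. Jones, A. Rosen, and I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227, 2024.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

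R. Buhai, P. Kothari, and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. *STOC*, 2023.

F. Chung, R. Graham, and R. Wilson. Quasi-random graphs. *Combinatorica*, 9, 1989.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

J. Ding, T. d'Orsi, Y. Hua, and D. Steurer. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. *COLT*, 2023.

D. Elimelech and W. Huleihel. Robust detection of planted subgraphs in semi-random models. arXiv:2508.02158, 2025.

U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.*, 63, 2001.

U. Feige and R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Structures Algorithms*, 16, 2000.

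S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

W. Huleihel. Inferring hidden structures in random graphs. *IEEE Trans. Signal Inf. Process. Netw.*, 8, 2022.

W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897, 2026.

M. Jerrum. Large cliques elude the Metropolis process. *Random Structures Algorithms*, 3, 1992.

P. Kothari, S. Vempala, A. Wein, and J. Xu. Is planted coloring easier than planted clique? *COLT*, 2023.

P. Kothari, A. Louis, R. Paul, and P. Raghavendra. Improved certificates for independence number in semirandom hypergraphs. arXiv:2603.08693, 2026.

L. Kučera. Expected complexity of graph partitioning problems. *Discrete Appl. Math.*, 57, 1995.

A. Kumar, A. Louis, and R. Paul. Exact recovery algorithm for planted bipartite graph in semi-random graphs. *ICALP*, 2022.

D. Kunisky and S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780, 2026.

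J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43, 2015.

R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, second edition, 1997.

A. Louis, R. Paul, and P. Raghavendra. Robust algorithms for recovering planted $r$-colorable graphs. *COLT*, PMLR 291, 2025.

J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 22, 1993.

V. Rödl. On universality of graphs with uniformly distributed edges. *Discrete Math.*, 59, 1986.

N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13, 1972.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Yu, I. Zadik, and P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. arXiv:2403.17766, 2024.

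## Appendix A. Recovering Biased Graphs

Set $\lambda=8\sqrt{n\ln n}$ and $\tau=9\sqrt t\,\lambda$. As usual, we treat singular vectors and SDP solutions as computed exactly.

> **Parity Recovery Algorithm.** Start with $U=V$ and repeat the following.
>
> 1. Call $R\subseteq U$ *violating* if $1\le|R|\le2t$ and $|b_U(R)|>\tau$. Greedily find a maximal family $\mathcal R$ of pairwise disjoint violating sets.
> 2. If $|\mathcal R|<2k$, return $T=(V\setminus U)\cup\bigcup_{R\in\mathcal R}R$.
> 3. Otherwise let $M$ be the $\mathcal R\times U$ matrix with entries $a_R(i)$, and let $x,y$ be a top pair of unit singular vectors. Sample $R$ with probability $x_R^2$ and $i$ with probability $y_i^2$. Remove $R\cup\{i\}$ from $U$.

Each round takes time $n^{O(t)}$, and each execution of Step 3 shrinks $U$. The following guarantee makes no assumption on $H$, and needs only an upper bound on $|S|$.

**Theorem 13 (Formal Version of Theorem 4)** *Let $0<\eta\le1$ and $k\ge8\tau/\eta^2=576\,\eta^{-2}\sqrt{tn\ln n}$. Let $G$ be generated by Definition 2 with $|S|\le k$. W.h.p., the output $T$ satisfies the following.*

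- *$|T|\le40tk$. If $G$ is generated by Definition 1, then $T\subseteq S$.*
- *Some $W\subseteq S\setminus T$ has $|W|\ge|S\setminus T|-k/\ln n$ and $\Delta_t(G_W)\le\eta k$.*

If $H$ has $k$ vertices and is $(t,\eta,\delta)$-biased, then $|W|<\delta k$. This gives Theorem 4.

Write $a^*_R$ and $b^*_U$ for the quantities defined from $G^*$. The only properties of $G^*$ that we need are the following.

**Lemma 14** *W.h.p., both statements below hold.*

1. *$|b_V^*(R)|\le\sqrt t\,\lambda/2$ whenever $1\le|R|\le2t$.*
2. *For every family $\mathcal R$ of pairwise disjoint nonempty sets, the $\mathcal R\times V$ matrix $M^*$ with entries $a^*_R(i)$ has $\|M^*\|\le\lambda$.*

**Proof** For fixed $R$, the values $a_R^*(i)$ with $i\notin R$ are independent uniform signs. By Hoeffding's inequality, the first bound fails with probability at most $2n^{-8t}$. There are at most $n^{2t}$ sets $R$.

For the second statement, fix $\mathcal R$ and order its members. Write $M^*=M_1+M_2$, where $M_1$ retains the entries $(R,i)$ for which $i$ belongs to a set earlier than $R$. A pair $\{u,i\}$ can affect only two entries: column $i$ of the row whose set contains $u$, and column $u$ of the row whose set contains $i$. If it affects both, exactly one of them is in $M_1$. So within each $M_j$, the nonzero entries depend on disjoint sets of pairs, and are independent uniform signs.

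For fixed unit vectors $x,y$, Hoeffding's inequality gives $\Pr[x^TM_jy>\lambda/4]\le n^{-2n}$. The unit spheres have $1/4$-nets of size at most $9^n$, and $\|M_j\|$ is at most twice the maximum of $x^TM_jy$ over these nets (Vershynin (2018), Sections 4.2 and 4.4). There are at most $(n+1)^n$ families. The total failure probability is therefore at most $2\cdot81^n(n+1)^nn^{-2n}=o(1)$. ∎

In the next two lemmas we assume the conclusions of Lemma 14.

**Lemma 15** *If Step 3 is reached with $|V\setminus U|\le36tk$, then $\|M\|\ge2\lambda$.*

**Proof** At most $k$ members of $\mathcal R$ meet $S$, so we can choose a subfamily $\mathcal R_0$ of $k$ members that avoid $S$. Let $Z=S\cup(V\setminus U)$, so that $|Z|\le37tk$. For $R\in\mathcal R_0$ and $i\notin S$ we have $a_R(i)=a_R^*(i)$. Hence

$$b_U(R)=b_{U\cap S}(R)+b_V^*(R)-b_Z^*(R).$$

View each term as a vector indexed by $\mathcal R_0$. The left side has norm greater than $\tau\sqrt k$. The first term on the right is a restriction of $M\mathbf 1_{U\cap S}$, so its norm is at most $\|M\|\sqrt k$. By Lemma 14, the other two terms have norms at most $\sqrt{tk}\,\lambda/2$ and $\lambda\sqrt{37tk}$. Thus

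$$\|M\|\ge\big(9-\tfrac12-\sqrt{37}\big)\sqrt t\,\lambda\ge2\lambda.\qquad∎$$

**Lemma 16** *If $\|M\|\ge2\lambda$, then Step 3 removes a vertex of $S$ with probability at least $1/6$.*

**Proof** Let $\sigma=\|M\|$, so that $My=\sigma x$ and $M^Tx=\sigma y$. Let $x'$ be the restriction of $x$ to sets meeting $S$, and let $y'$ be the restriction of $y$ to $S$. The probability in question is at least $\mu=\max\{\|x'\|^2,\|y'\|^2\}$.

The submatrix of $M$ on rows and columns avoiding $S$ is also a submatrix of $M^*$. Therefore

$$\frac\sigma2\ge\lambda\ge(x-x')^TM(y-y')=\sigma-\sigma\|x'\|^2-\sigma\|y'\|^2+x'^TMy'\ge\sigma(1-3\mu).$$

It follows that $\mu\ge1/6$. ∎

**Proof of Theorem 13** Each execution of Step 3 removes at most $3t$ vertices. By Lemmas 15 and 16, each of the first $12k$ executions removes a vertex of $S$ with conditional probability at least $1/6$. At most $k$ executions can do so. Hence Step 3 is executed $12k$ times with probability at most

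$$\Pr[\operatorname{Bin}(12k,1/6)\le k]\le e^{-k/4}.$$

Otherwise $|T|\le36tk+4tk=40tk$.

Let $W_0=S\setminus T$. By maximality of the final family $\mathcal R$, the set $W_0\subseteq U$ contains no violating set, so Lemma 12 applies. Remove from $W_0$ a maximal disjoint family of nonempty sets $R$ with $|R|\le t$ and $|b_{W_0}(R)|>\eta k/2$, and call the remainder $W$. The number of removed vertices is at most

$$\frac{tn}\tau=\frac{\tau}{72^2\ln n}\le\min\Big\{\frac{\eta k}2,\ \frac k{\ln n}\Big\}.$$

Every nonempty $R\subseteq W$ of size at most $t$ then satisfies $|b_W(R)|\le|b_{W_0}(R)|+\eta k/2\le\eta k$.

Finally, consider Definition 1 and a set $R$ containing some $w\notin S$. Conditioned on all pairs not containing $w$, the values $a_R(i)$ with $i\notin R$ are independent uniform signs. The union bound in Lemma 14 shows that, w.h.p., no such $R$ is violating in the first round. All members of $\mathcal R$ then lie in $S$, so $|\mathcal R|\le k$ and the algorithm stops with $T\subseteq S$. ∎

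## Appendix B. Lower Bounds

### B.1. A Fourier Criterion

**Lemma 17** *Let $\kappa=n^{-\Omega(1)}$. Suppose that every vertex $i$ and every $2d$-sparse $\alpha$ with $1\le|\alpha|\le2D$ satisfy*

$$|\mathbb E_{\mathbb P}\chi_\alpha|\le(\kappa/\sqrt n)^{|V(\alpha)|},\qquad|\mathbb E_{\mathbb P}[\chi_\alpha\mid i\in S]|\le(\kappa/\sqrt n)^{|V(\alpha)\setminus\{i\}|}.$$

*Then $\mathbb P$ is $(d,D)$-hidden.*

**Proof** If such an $\alpha$ has $v$ vertices, then $v\le4D$ and $|\alpha|\le2dv$. There are at most $n^v(4D)^{4dv}$ choices for it. Summing over all such $\alpha$ gives

$$\Xi:=\sum_\alpha(2D)^{|\alpha|}(\mathbb E_{\mathbb P}\chi_\alpha)^2\le\sum_{v\ge2}\big(\kappa^2(4D)^{6d}\big)^v=o(1).$$

The $\chi_\alpha$ are orthonormal under $\mathbb Q$. So we may assume that $f=\sum_\alpha f_\alpha\chi_\alpha$ has $f_\emptyset=0$ and $\sum f_\alpha^2=1$. Cauchy–Schwarz gives $|\mathbb E_{\mathbb P}f|\le\sqrt\Xi$.

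A $d$-sparse $\alpha$ with at most $D$ edges and $w\ge1$ vertices other than $i$ has at most $d(w+1)\le2dw$ edges. There are at most $n^w(4D)^{4dw}$ of these. The same computation gives $\mathbb E_{\mathbb P}[f\mid i\in S]=o(1)$.

For the second moment, we have

$$\mathbb E_{\mathbb P}f^2-1=\sum_{\alpha\ne\beta}f_\alpha f_\beta\,\mathbb E_{\mathbb P}\chi_{\alpha\triangle\beta}.$$

Group the terms by $\gamma=\alpha\setminus\beta$ and $\gamma'=\beta\setminus\alpha$, and put $N(\gamma)=(\sum_{\alpha\supseteq\gamma}f_\alpha^2)^{1/2}$. Within a group, $\sum|f_\alpha f_\beta|\le N(\gamma)N(\gamma')$. The union $\gamma\cup\gamma'$ is nonempty and $2d$-sparse, has at most $2D$ edges, and arises from at most $2^{|\gamma\cup\gamma'|}$ groups. Cauchy–Schwarz with weights $D^{|\gamma|+|\gamma'|}$ gives

$$|\mathbb E_{\mathbb P}f^2-1|\le\sqrt\Xi\,\sum_\gamma D^{-|\gamma|}N(\gamma)^2=\sqrt\Xi\,\sum_\alpha f_\alpha^2\Big(1+\frac1D\Big)^{|\alpha|}\le e\sqrt\Xi=o(1).\qquad∎$$

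### B.2. Unbiased Graphs and the Dichotomy

**Lemma 18** *Let $|\Omega|\le k$ and $B\ge\sqrt k$. Suppose that $f_1,\dots,f_\ell:\Omega\to[-1,1]$ satisfy $|\sum_{y}f_j(y)|\le B$. Then*

$$\Big|\sum_{y_1,\dots,y_\ell\text{ distinct}}\ \prod_jf_j(y_j)\Big|\le\ell!\,B^\ell.$$

**Proof** The indicator that the $y_j$ are distinct equals $\sum_\pi\operatorname{sign}(\pi)\mathbf 1[y_{\pi(j)}=y_j\text{ for all }j]$, where $\pi$ ranges over permutations of $[\ell]$. For each $\pi$, the sum over $y$ factors over the cycles of $\pi$. A fixed point contributes at most $B$ in absolute value, and a longer cycle contributes at most $k\le B^2$. ∎

**Lemma 19** *Let $H$ and $\eta$ be as in Theorem 7. Let $\alpha$ be a graph with $v\le k$ vertices, none isolated, and at most $2dv$ edges. For a uniform injection $\phi:V(\alpha)\to V(H)$,*

$$\Big|\mathbb E_\phi\prod_{\{u,w\}\in\alpha}A_{\phi(u)\phi(w)}\Big|\le\big(9v^2\eta^{1/6}\big)^v.$$

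**Proof** Let $\Sigma$ be the sum of the product over all injections. Put $B=3v\eta k\ge\sqrt k$. If $\Omega$ omits at most $2v$ vertices of $H$, then

$$|b_\Omega(R)|\le\eta k+2v\le B\qquad\text{whenever }1\le|R|\le48d.\tag{1}$$

At least $5v/6$ vertices of $\alpha$ have degree at most $24d$. Among these vertices take a maximal matching $\{p_j,q_j\}$, $j\le\nu$. The unmatched ones form an independent set $I$ with $|I|+2\nu\ge5v/6$. So $|I|\ge v/6$ or $\nu\ge v/3$.

*Using the independent set.* Fix $\phi$ outside $I$. A vertex $u\in I$ contributes the factor $a_R(\phi(u))$, where $R$ is the image of its neighborhood. By (1) and Lemma 18,

$$|\Sigma|\le k^{v-|I|}(vB)^{|I|}=k^v(3v^2\eta)^{|I|}.\tag{2}$$

*Using the matching.* Let $X=\{p_1,\dots,p_\nu\}$, and let $N_j\ni p_j$ be the set of neighbors of $q_j$ in $X$. Fix $\phi$ outside the matching. Write $x=\phi|_X$ and $y_j=\phi(q_j)$. The remaining sum has the form

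$$\Sigma'=\sum_yg(y)\sum_xh(x)\prod_ja_{x(N_j)}(y_j),\qquad|g|,|h|\le1.$$

Here $x$ and $y$ are injective, have disjoint images, and avoid the fixed vertices. Cauchy–Schwarz in $y$ gives

$$\Sigma'^2\le k^\nu\sum_{x,x'}\Big|\sum_y\prod_ja_{x(N_j)\triangle x'(N_j)}(y_j)\Big|,$$

where $y$ now avoids the images of both $x$ and $x'$.

Call $j$ *fresh* if $x'(p_j)\notin x(X)$. For fresh $j$, the symmetric difference is nonempty and has size at most $48d$. Suppose $s$ indices are fresh. Fix the other $y_j$, and apply (1) and Lemma 18. This bounds the inner sum by $k^{\nu-s}(vB)^s$.

Given $x$ and the set of fresh indices, there are at most $k^sv^{\nu-s}$ choices of $x'$. Summing over $x$ and over these sets,

$$\Sigma'^2\le k^{2\nu}(kvB+kv)^\nu\le k^{4\nu}(4v^2\eta)^\nu.$$

Consequently,

$$|\Sigma|\le k^v(2v\sqrt\eta)^\nu.\tag{3}$$

One of (2) and (3) gives $|\Sigma|\le k^v(3v^2\eta^{1/6})^v$. There are at least $(k/e)^v$ injections, and the lemma follows. ∎

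**Proof of Theorem 7** Let $\alpha$ be as in Lemma 17, with $v\le4D$ vertices. Given the placement of $H$, the character $\chi_\alpha$ has mean zero unless $V(\alpha)\subseteq S$. This event has probability at most $(k/n)^v$. Conditioned on it, $V(\alpha)$ is mapped into $H$ by a uniform injection. With $\omega=9(4D)^2\eta^{1/6}$, Lemma 19 gives $|\mathbb E_{\mathbb P}\chi_\alpha|\le(\omega k/n)^v$.

Now condition on $i\in S$, and let $w=|V(\alpha)\setminus\{i\}|$. The same event has probability at most $(k/n)^w$, and the injection is still uniform. So

$$|\mathbb E_{\mathbb P}[\chi_\alpha\mid i\in S]|\le(k/n)^w\min\{1,\omega\}^v\le(\omega k/n)^w.$$

Lemma 17 applies with $\kappa=\omega k/\sqrt n\le n^{-\varepsilon+o(1)}$. ∎

**Proof of Theorem 8** Suppose $\mathcal C$ is biased. If $H\in\mathcal C_\delta$ has $k$ vertices, then its induced subgraphs on at least $\delta k/2$ vertices belong to $\mathcal C_{\delta^2/2}$. Choose $t$ for the parameters $\delta^2/2$ and $\varepsilon/3$. For large $k$, the graph $H$ is then $(t,\eta,\delta/2)$-biased with $\eta=(\delta/2)k^{-\varepsilon/3}$. Since $\eta^2k\ge(\delta^2/4)\,n^{1/2+\varepsilon/3}$, Theorem 4 applies.

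Suppose $\mathcal C$ is not biased. Then there are $\delta>0$, $\beta\in(0,1/2]$ and graphs $H_j\in\mathcal C_\delta$ on $k_j\to\infty$ vertices with $\Delta_j(H_j)\le k_j^{1-\beta}$. For fixed $d$, eventually $j\ge48d$. Take $k=k_j$ and $\eta=k^{-\beta}$. If $k\le n^{1/2+\beta/12}$, then

$$k\eta^{1/6}=k^{1-\beta/6}\le n^{1/2-\beta^2/72}.$$

So Theorem 7 applies, and we may take $\varepsilon=\beta/12$. ∎

### B.3. The Cost of the Adversary

The construction cancels a first moment, as in lower bounds for robust sparse estimation (Diakonikolas et al. (2017); Brennan and Bresler (2020)).

**Proof of Theorem 9** Let $c=\lceil2/\delta\rceil$, $\theta=4\eta/\delta$ and $\rho=k/n$. We may assume $\theta\le c^{-3}$ and $\rho\le1/2$.

*Construction.* Partition $V$ uniformly into *cells* of size $c$. Put each cell $J$ into $S$ independently with probability $\rho$, and let $s_J$ be the indicator of this event. Then $|S|=(1+o(1))k$ w.h.p. Define $z_J=(s_J-\rho)/(1-\rho)$. It equals $1$ for cells in $S$, and

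$$|z_J|\le1,\qquad\mathbb Ez_J=0,\qquad\mathbb E|z_J|=2\rho.$$

For distinct cells, let

$$\Psi_{JJ'}=\sum_{\{u,u'\}\subseteq J}\ \sum_{i\in J'}A_{ui}A_{u'i}.$$

Signs inside cells are independent and uniform. Independently for each pair of cells, draw the $c^2$ signs between them with density

$$1+\theta s_Jz_{J'}\Psi_{JJ'}+\theta s_{J'}z_J\Psi_{J'J}\tag{4}$$

relative to the uniform distribution. This is a probability density, because each $\Psi$ has mean zero and absolute value at most $c^3/2$. It equals $1$ when both cells are outside $S$. So $G_{V\setminus S}$ is uniform, and we have an instance of Definition 2.

*The planted graph is biased.* Condition on the partition and on $S$, and let $K=|S|$. Fix $W\subseteq S$ of size $m\ge\delta K$. The number $L$ of pairs in $W$ that share a cell is at least $m-K/c\ge m/2$. Let $Y$ be the sum of $b_W(R)$ over these pairs $R$. By (4),

$$\mathbb EY\ge L\theta(m-c)\ge L\theta m/2.$$

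The variable $Y$ is a sum of at most $K^2$ independent terms, each bounded by $c^3$. Hoeffding's inequality gives $\Pr[Y\le L\theta m/4]\le\exp(-\Omega_\delta(\eta^2K^2))$. Since $\eta^2k\to\infty$, we can take a union bound over the $2^K$ sets $W$. So w.h.p. every such $W$ contains a pair with $b_W(R)>\theta m/4\ge\eta K$.

*The instance is hidden.* Let $\alpha$ have $v\le4D$ vertices, and condition on the partition and on $S$. By (4), $\chi_\alpha$ has mean zero unless two conditions hold. First, $\alpha$ has no edge inside a cell. Second, its edges between any two cells are either absent or form a path of length two. In that case the mean is

$$\prod_Js_J^{\,g(J)}(\theta z_J)^{h(J)},$$

where $g(J)$ counts these paths with both ends in $J$, and $h(J)$ counts those centered in $J$.

Now average over the independent variables $s_J$. A cell that meets $V(\alpha)$ has $g+h\ge1$, so it contributes at most $2\rho$ in absolute value. If it contains exactly one vertex of $\alpha$, then $g=0$. Its contribution is then zero for $h=1$, and at most $2\theta^2\rho$ for $h\ge2$.

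The cells induce any given partition of $V(\alpha)$ into $\ell$ parts with probability at most $(2c/n)^{v-\ell}$. Charge $(2c/n)^{j-1}$ of this to each part of size $j$, and put

$$\xi=\max\{\theta^2\rho,\ \sqrt{\rho/n}\}\ge1/n.$$

A singleton part contributes at most $2c\xi$. A part of size $j\ge2$ contributes at most $2\rho(2c/n)^{j-1}\le(2c\xi)^j$. There are at most $v^v$ partitions, so $|\mathbb E_{\mathbb P}\chi_\alpha|\le(2cv\xi)^v$.

Conditioning on $i\in S$ leaves the partition uniform and only fixes $s_J=1$ for the cell of $i$. Let $w=|V(\alpha)\setminus\{i\}|$, and sum over the at most $(w+1)^w$ partitions of $V(\alpha)\cup\{i\}$. The part containing $i$ and $j$ other vertices contributes at most $(2c/n)^j\le(2c\xi)^j$. The other parts are bounded as before. Hence $|\mathbb E_{\mathbb P}[\chi_\alpha\mid i\in S]|\le(2c(w+1)\xi)^w$.

Lemma 17 now applies with

$$\kappa=10cD\,\xi\sqrt n=10cD\max\{\theta^2k/\sqrt n,\ \sqrt{k/n}\}=n^{-\Omega(1)}.$$

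*Recovery without the adversary.* Plant the same $H$ by Definition 1. For a pair $R$ inside a cell of $S$, the sum $b_V(R)$ has mean $\theta(K-c)$. For a pair meeting $V\setminus S$, it has mean zero. In both cases it is a sum of at most $n$ independent terms bounded by $c$ (in the second case, after conditioning as in the proof of Theorem 13). W.h.p., all these sums are within $O_\delta(\sqrt{n\ln n})$ of their means. If $\eta k\ge C_\delta\sqrt{n\ln n}$, then $S$ is exactly the union of the pairs with $b_V(R)\ge\theta k/2$. ∎

## Appendix C. Applications

### C.1. Examples of Biased Graphs

Throughout this subsection, $W$ is a set of $w\ge\delta k$ vertices of $H$.

Suppose $H$ is $r$-colorable and $\delta k\ge8r^2$. Then $W$ contains an independent set $I$ of size $s\ge w/r\ge8r$, and

$$s(s-1)^2\le\sum_{i\in W}\Big(\sum_{u\in I}A_{ui}\Big)^2\le sw+s(s-1)\Delta_2(H_W).$$

Hence $\Delta_2(H_W)\ge s-1-2r>s/2\ge\delta k/2r$, as claimed in Section 1.2.

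**Proof of Corollary 5** *VC dimension.* Let $\gamma=\varepsilon^2/5$, and suppose that $\Delta_2(H_W)\le\gamma w$. For large $w$, any two vertices of $W$ then have the same adjacency to at most a $1/2+\gamma$ fraction of $W$.

Sample $N=\lfloor\log_2w\rfloor$ vertices of $W$ independently. Each $u\in W$ has an adjacency pattern in $\{0,1\}^N$ to the sample. The expected number of ordered pairs with equal patterns is at most

$$w+w^2(1/2+\gamma)^N\le2w^2(1/2+\gamma)^N.$$

By Cauchy–Schwarz, some sample has at least $2^{N-1}e^{-2\gamma N}$ distinct patterns.

For large $k$, the patterns have VC dimension at most $h=(1-\varepsilon)N/2$. The Sauer–Shelah lemma (Sauer (1972)) bounds their number by $\sum_{j\le h}\binom Nj\le2^Ne^{-\varepsilon^2N/2}$. Since $2\gamma<\varepsilon^2/2$, this is a contradiction for large $N$. So $H$ is $(2,\delta\varepsilon^2/5,\delta)$-biased.

*Low rank.* The row space has at most $k^C$ elements, for a constant $C$. Fix an integer $s>C$ and let $t=2s$. For large $k$, two distinct $s$-subsets of $W$ have equal row sums. The rows in their symmetric difference $R$ satisfy a linear relation with coefficients $\pm1$, so no vertex has exactly one neighbor in $R$. For any $u_0\in R$, this means that

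$$(1+A_{u_0i})\prod_{u\in R\setminus\{u_0\}}(1-A_{ui})=0\qquad\text{for all }i\in W\setminus R.$$

Expand the product and sum over $i$. Some nonempty $R'\subseteq R$ must have $|b_W(R')|\ge(w-t)2^{-t}-t$. So $H$ is $(t,\delta2^{-t-1},\delta)$-biased for large $k$.

*Bounded degree.* Let $s$ bound the degrees. We first find an affine subspace of dimension $s+1$ in $W$. Suppose $W'\subseteq W$ has constant density $\beta$ and is a union of cosets of a subspace $L$ of bounded dimension. The average of $|W'\cap(W'+h)|$ over $h$ is $\beta^2k$. For large $k$, some $h\notin L$ therefore gives an intersection of density at least $\beta^2/2$, and this intersection is a union of cosets of $L+\langle h\rangle$. Starting from $L=\{0\}$ and repeating $s+1$ times produces the required subspace $R\subseteq W$.

A polynomial of degree at most $s$ sums to zero over $R$. So every vertex outside $R$ has an even number of neighbors in $R$, and $H$ is $(2^{s+1},\delta/2,\delta)$-biased. ∎

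### C.2. Hereditary Classes

Let $B_{ij}=\mathbf 1[\{i,j\}\in E(G)]-p$ for $i\ne j$, and $B_{ii}=0$. Define $B^*$ from $G^*$ in the same way.

**Fact 20 (Lei and Rinaldo (2015), Theorem 5.2)** *There is an absolute constant $C_0$ such that, for $p\ge(\ln n)/n$, w.h.p. $\|B^*\|\le\Lambda:=C_0\sqrt{pn}$.*

**Fact 21 (Rödl (1986))** *For every graph $F$ and $\zeta>0$, there is $c>0$ with the following property. Every $m$-vertex graph with no induced $F$ has a set $X$ of at least $cm$ vertices that spans at most $\zeta|X|^2$ edges or at most $\zeta|X|^2$ non-edges.*

We use the following program, over vectors $\mathbf v_0,\{\mathbf v_i\}_{i\in V}$ and a symmetric matrix $M$.

> **Background SDP.** Maximize $\sum_{i\in V}\|\mathbf v_i\|^2$ subject to
>
> $$\|\mathbf v_0\|=1,\qquad\langle\mathbf v_i,\mathbf v_0\rangle=\|\mathbf v_i\|^2,\qquad M_{ij}=B_{ij}\langle\mathbf v_i,\mathbf v_j\rangle,\qquad\|M\|\le\Lambda.$$
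>
> If the monotone adversary is present, replace the third constraint by $M_{ij}\le B_{ij}\langle\mathbf v_i,\mathbf v_j\rangle$.

**Proof of Theorem 10** Take $\mathbf v_i=\mathbf v_0$ outside $S$ and $\mathbf v_i=\mathbf 0$ on $S$. Let $M$ be $B^*$ with the rows and columns of $S$ set to zero. By Fact 20, this solution is w.h.p. feasible in either version, and its value is $n-k$.

Now take an optimal solution, and let $y_i=\|\mathbf v_i\|^2\in[0,1]$. We output $T=\{i:y_i\le1/2\}$.

Put $\gamma=\delta/4$ and $W=\{i\in S:y_i\ge\gamma\}$. For $X\subseteq W$, projecting $\sum_{i\in X}\mathbf v_i$ onto $\mathbf v_0$ gives

$$\sum_{i\ne j\in X}\langle\mathbf v_i,\mathbf v_j\rangle\ge\gamma^2|X|^2-|X|.$$

If $X$ spans at most $p\gamma^2|X|^2/4$ edges, then in either version

$$-\Lambda|X|\le\mathbf 1_X^TM\mathbf 1_X\le\tfrac12p\gamma^2|X|^2-p\big(\gamma^2|X|^2-|X|\big).$$

Hence

$$|X|\le\frac{2(\Lambda+1)}{p\gamma^2}.\tag{5}$$

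In the equality version, the same argument applies to $-M$. It gives (5) with $1-p$ in place of $p$ whenever $X$ spans at most $(1-p)\gamma^2|X|^2/4$ non-edges.

Suppose $|W|\ge\gamma k$. Apply Fact 21 to $H_W$ with $\zeta\le\min\{p,1-p\}\gamma^2/4$. It gives a set of one of these two kinds with $|X|\ge c\gamma k$. This contradicts the bounds above when $k\ge C\sqrt n$ and $C$ is large. If $F=K_s$, take also $\zeta\le1/(4s)$. Turán's theorem then excludes the alternative with few non-edges, so the inequality version suffices.

Thus $|W|<\gamma k$, and $\sum_{i\in S}y_i\le2\gamma k=\delta k/2$. Since the optimum is at least $n-k$, we also have $\sum_{i\notin S}(1-y_i)\le\delta k/2$. Therefore $|S\setminus T|\le\delta k$ and $|T\setminus S|\le\delta k$. ∎

If $H$ is $r$-colorable, we can instead take $X$ to be the largest color class in $W$. Then (5) gives the same conclusion, against both adversaries, for $k\ge C\delta^{-3}r\sqrt{n/p}$ and all $p\ge(\ln n)/n$. Up to the dependence on $\delta$, this recovers the theorem of Louis et al. (2025).
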